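# Workflow Mining from Task Totals: Discovering process models from periodic counts of independent cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process discovery normally starts from a log that links every event to a case and orders the events. We show that, under statistical assumptions, it suffices to know how often each task was executed in each period. The cases must be independent, identically distributed and of bounded duration, the number of new cases must fluctuate, and the opening and closing tasks must be known. Our first algorithm applies to every sound workflow net without loops of length one and takes exponential time. With high probability it returns a net that has no false behavior and misses at most ε of the probability mass of the *exposed* traces, i.e., those in which a period can end between any two consecutive events with probability at least τ. The number of periods needed is polynomial in the number of tasks and the statistical parameters, and does not grow with the number of overlapping cases. Our second algorithm recovers the exact behavior in polynomial time. It requires in addition that the net is free-choice, that branching probabilities are fixed, and that all tasks and direct successions occur in exposed traces with non-negligible probability.

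**Key words:** Workflow mining, Petri nets, Aggregate data, Free-choice nets.

## 1 Introduction

Van der Aalst, Weijters and Maruster [1] asked which workflow nets can be reconstructed from their executions. Their α algorithm solves this *rediscovery problem* for sound structured workflow nets (SWF-nets) without short loops. It relies on three properties of the log, which they regard as the minimum: events name tasks, events name cases, and events are totally ordered. They contrast such logs with the aggregate figures of management information systems, which do not describe causality or ordering.

In many organizations, aggregate figures are all that is available. Different systems use unrelated case identifiers, events are booked in batches, or individual records may not be released. We therefore drop the second and the third property. For each period, say each day, only the number of executions of each task is known. Arbitrarily many cases may contribute to these numbers, so no individual trace can be read from them.

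To see why the totals still carry the control flow, consider a process that opens with $s$, executes $a$ and $b$, and closes with $e$. Suppose that cases arrive as a Poisson stream, and take a window of time longer than any case. Let $U$ be the total of $a$ minus the total of $b$ in this window. Let $H$ be the total of $s$ minus the total of $e$.

If a place leads from $a$ to $b$, each case contributes to at most one of $U$ and $H-U$. These two numbers are then uncorrelated. If $a$ and $b$ are parallel, the window may end when a case has executed just $sb$. This case contributes $-1$ to $U$ and $2$ to $H-U$. No case contributes to both with the same sign, so the correlation becomes negative. The same test works for every candidate place, including places in loops and in non-free-choice constructs.

We turn this observation into three results. All three assume independent and identically distributed cases of bounded duration, fluctuating numbers of new cases, and known opening and closing tasks. As in [1], there are no hidden tasks, no duplicate tasks and no recording errors.

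1. Every sound workflow net without loops of length one can be approximated from polynomially many periods. The mined net has no false behavior and contains almost all exposed traces. The running time is exponential in the number of tasks (Theorem 4.7).
2. If tasks and direct successions occur sufficiently often in exposed traces, every sound SWF-net without short loops is recovered up to the names of its places. This is the conclusion of the main theorem of [1], obtained without a log (Corollary 4.8).
3. Under the same completeness condition, and with fixed branching probabilities, the exact behavior of every sound free-choice workflow net without loops of length one is recovered in polynomial time (Theorem 4.15).

Section 2 fixes the notation and Section 3 states the problem. Section 4 develops the algorithms and their limitations. Related work and conclusions follow. The proofs involving error estimates are in the appendix.

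## 2 Preliminaries

### 2.1 Workflow nets

We consider Petri nets $N=(P,T,F)$ with arc weights one and the usual firing rule. Transitions are also called tasks, and $n=|T|$. The input and output nodes of $x$ are ${}^\bullet x$ and $x^\bullet$.

**Definition 2.1. (Sound WF-net)** $N$ is a *WF-net* iff it has a place $i$ without input, a place $o$ without output, and every node is on a path from $i$ to $o$. Firing sequences start in the marking $[i]$. $N$ is *sound* iff

1. no reachable marking has two tokens in one place (safeness),
2. $[o]$ is the only reachable marking that marks $o$,
3. $[o]$ can be reached from every reachable marking, and
4. every task occurs in some firing sequence.

A *trace* is a firing sequence ending in $[o]$, and $\mathcal L(N)$ is the set of traces. Two nets are *equivalent* iff they have the same firing sequences and the same traces. Places other than $i$ and $o$ are *inner* places.

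Let $T_I=i^\bullet$ and $T_O={}^\bullet o$ be the *opening* and *closing* tasks. In a sound WF-net every opening task has $i$ as its only input. Every trace contains exactly one opening task, which comes first, and exactly one closing task, which comes last.

**Definition 2.2. (Classes of nets)** $N$ is *pure* iff ${}^\bullet t\cap t^\bullet=\emptyset$ for all $t$, i.e., there are no loops of length one. It has *no short loops* iff, for all $a,b\in T$, $a^\bullet\cap{}^\bullet b=\emptyset$ or $b^\bullet\cap{}^\bullet a=\emptyset$. It is *free-choice* iff tasks that share an input place have the same input places.

A WF-net is an *SWF-net* iff it has no implicit places (in the sense of [1]) and $|{}^\bullet t|>1$ implies $|{}^\bullet p|=|p^\bullet|=1$ for all $p\in{}^\bullet t$. SWF-nets are free-choice.

Write $a>b$ if $a$ is directly followed by $b$ in some trace of $N$. A set $W\subseteq\mathcal L(N)$ is a *complete log* iff every task and every such succession occurs in $W$.

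**Theorem 2.3. ([1, Theorem 4.10])** If $N$ is a sound SWF-net without short loops and $W$ is a complete log of $N$, then $\alpha(W)=N$ up to the names of places.

The α algorithm uses only the tasks, first tasks, last tasks and direct successions of $W$.

### 2.2 Places as vectors

For $\sigma\in T^*$, the vector $\vec\sigma\in\mathbb N^T$ counts the occurrences of each task. For an inner place $p$ let $\ell_p=\mathbf 1_{{}^\bullet p}-\mathbf 1_{p^\bullet}$. After a firing sequence $\sigma$, place $p$ holds $\ell_p\cdot\vec\sigma$ tokens. Let

$$h=\mathbf 1_{T_I}-\mathbf 1_{T_O}.$$

This vector has value 1 on the nonempty proper prefixes of a trace and value 0 on the trace itself.

**Definition 2.4. (Fitting, $N[K]$)** A vector $\ell\in\mathbb Z^T$ *fits* a trace $\sigma$ iff $\ell\cdot\vec\sigma=0$ and $\ell\cdot\vec\sigma'\in\{0,1\}$ for every prefix $\sigma'$ of $\sigma$.

For $K\subseteq\{-1,0,1\}^T$, the net $N[K]$ has the tasks $T$, a source $i$ with $i^\bullet=T_I$, a sink $o$ with ${}^\bullet o=T_O$, and one place for each nonzero $\ell\in K$. The inputs of this place are the tasks with $\ell(t)=1$ and its outputs are those with $\ell(t)=-1$.

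The following facts are immediate from the definitions.

**Property 2.5.** Let $N$ be a pure sound WF-net.

1. Every $\ell_p$ fits all traces. Any vector that fits all traces lies in $\{-1,0,1\}^T$.
2. A trace of $N$ that is fitted by all members of $K$ is a trace of $N[K]$.
3. If $K$ contains every $\ell_p$, then all firing sequences and traces of $N[K]$ are firing sequences and traces, respectively, of $N$.

We write $x^{\otimes2}=xx^{\mathsf T}$. The Euclidean norm and its operator norm are denoted $\|\cdot\|$. The sum of the absolute entries of a vector or matrix is $\|\cdot\|_1$. The letter $c$ stands for sufficiently large absolute constants.

## 3 The rediscovery problem for task totals

Fix a sound WF-net $N$ and an integer $D\ge1$, and put $w=D+1$. A case may be spread over $w$ consecutive periods. The parameters $\kappa,\tau,\pi,\varepsilon,\delta,\eta$ below lie in $(0,1]$.

**Definition 3.1. (Case law)** A *dated trace* is a tuple $(\sigma_0,\dots,\sigma_D)$ of sequences such that $\sigma_0$ is nonempty and $\sigma=\sigma_0\cdots\sigma_D\in\mathcal L(N)$. A *case law* is a probability distribution on dated traces with $\mathbb E|\sigma|^4\le L^4$ for a finite bound $L$.

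The sequence $\sigma_k$ is the work done $k$ periods after the opening of the case. The law is unknown. Routing and durations within one case may depend on each other in any way.

**Definition 3.2. (Reports)** Let $v_{1-D},\dots,v_m$ be natural numbers, called *volumes*. In period $j$, $v_j$ cases are opened. All cases draw their dated traces independently from the case law. The *report* of period $j\in\{1,\dots,m\}$ is

$$y_j=\sum_{k=0}^{D}\ \sum_{\text{cases opened in period }j-k}\vec\sigma_k .$$

A mining algorithm receives $T$, $T_I$, $T_O$, $D$, the volumes and the reports. The volumes are themselves totals, namely those of the opening tasks. The system need not be empty at any time.

Two conditions take the place of the completeness of a log. The first concerns the volumes.

**Definition 3.3. (Varied volumes)** Let $V=\max_j v_j\ge1$ and $S=v_1+\dots+v_m$. Let $X$ be the $m\times w$ matrix with $X_{jk}=v_{j-k}$ for $1\le j\le m$ and $0\le k\le D$. The volumes are *κ-varied* iff $S$ and all eigenvalues of $X^{\mathsf T}X$ are at least $\kappa mV$.

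Irregular fluctuations of order $\sqrt V$ are enough. Poisson arrivals provide them, even in the presence of unknown trends or seasons.

**Property 3.4.** Let the volumes be independent Poisson variables with arbitrary means in $[\lambda,\Lambda\lambda]$, where $\lambda,\Lambda\ge1$. If $m\ge cw^2\Lambda^2/\delta$, then with probability at least $1-\delta$ they are κ-varied for $1/\kappa=c(\Lambda+\log(m/\delta))$.

*Proof.* See appendix. □

Random volumes that are independent of the dated traces are treated by conditioning. From now on the volumes are fixed.

The second condition concerns the ends of periods. Totals cannot order two tasks that always fall in the same period.

**Definition 3.5. (Exposed trace, complete law)** A trace $\sigma$ of positive probability is *τ-exposed* iff, for each nonempty proper prefix $\sigma'$,

$$\Pr[\sigma'=\sigma_0\cdots\sigma_k\text{ for some }k\mid\sigma]\ge\tau .$$

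The law is *$(\tau,\pi)$-complete* iff, for each task and each succession $a>b$, the probability that the trace is τ-exposed and contains this task or succession is at least $\pi$.

For example, suppose that a case opens at a uniformly random moment of its first period, independently of its routing and durations. If consecutive events are at least τ periods apart, its trace is τ-exposed. A parameter like π is also needed when cases are identified: the α algorithm waits on average $1/\pi$ cases for a succession of probability π.

The *rediscovery problem for task totals* is to construct a net with the behavior of $N$ from a number of reports that does not grow with $V$.

## 4 Workflow mining

We first show that one matrix tells which places are valid. We then estimate this matrix and give the general algorithm. Finally, we remove the exponential search for free-choice nets.

### 4.1 Places imply zero covariance

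**Definition 4.1. (Moment matrices)** For a random dated trace let $x_k=\vec\sigma_0+\dots+\vec\sigma_k$. Define

$$G=\mathbb E\,\vec\sigma^{\otimes2},\qquad C=G+\sum_{k=0}^{D-1}\mathbb E\big[x_k^{\otimes2}+(\vec\sigma-x_k)^{\otimes2}\big],\qquad Q(\ell)=\ell^{\mathsf T}C(\ell-h).$$

The terms of $C$ correspond to the ways in which a case can meet a window of $w$ periods. It lies inside the window, is cut by its end, or is cut by its beginning. For independent Poisson volumes of mean λ, the covariance matrix of $y_1+\dots+y_w$ is exactly $\lambda C$.

**Theorem 4.2.** Let $\ell\in\mathbb Z^T$. If $\ell$ fits all traces, then $Q(\ell)=0$. In general,

$$Q(\ell)\ge\tau\cdot\Pr[\sigma\text{ is τ-exposed and }\ell\text{ does not fit }\sigma].$$

*Proof.* Put $q_\ell(x)=(\ell\cdot x)(\ell\cdot x-h\cdot x)$. Then

$$Q(\ell)=\mathbb E\Big[q_\ell(\vec\sigma)+\sum_{k<D}\big(q_\ell(x_k)+q_\ell(\vec\sigma-x_k)\big)\Big].$$

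Every argument $x$ in this sum has $\ell\cdot x\in\mathbb Z$ and $h\cdot x\in\{-1,0,1\}$. Hence $q_\ell(x)$ is a nonnegative integer, and it is zero iff $\ell\cdot x\in\{0,h\cdot x\}$. The same holds for the vector of any prefix. In particular, $\ell$ fits $\sigma$ iff $q_\ell$ vanishes on the vectors of all prefixes of $\sigma$, including $\sigma$.

If $\ell$ fits $\sigma$, then $\ell\cdot\vec\sigma=h\cdot\vec\sigma=0$. So $q_\ell(\vec\sigma-x_k)=q_\ell(x_k)=0$, and all terms vanish.

If $\ell$ does not fit $\sigma$, then $q_\ell\ge1$ on $\vec\sigma$ or on the vector of a nonempty proper prefix. For a τ-exposed trace, that vector occurs in the sum with conditional probability at least τ. □

### 4.2 Small covariance "almost" implies places

Finitely many reports show only that $Q(\ell)$ is small. Exponentially many false places may pass such a test, each blocking a few traces. The next theorem shows that together they still block few traces.

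**Theorem 4.3.** Let $K\subseteq\mathbb Z^T$ and $\theta\ge0$ be such that $Q(\ell)\le\theta$ for all $\ell\in K$. Then

$$\Pr[\sigma\text{ is τ-exposed and some }\ell\in K\text{ does not fit }\sigma]\le n^2\theta/\tau .$$

*Proof.* The quadratic forms on $\mathbb R^T$ form a space of dimension at most $n^2$. Choose $K_0\subseteq K$ with $|K_0|\le n^2$ such that the forms $q_\ell$, $\ell\in K_0$, span all forms $q_\ell$, $\ell\in K$.

If all members of $K_0$ fit $\sigma$, their forms vanish on all prefixes of $\sigma$. So do all linear combinations of these forms, and therefore all members of $K$ fit $\sigma$. Now apply Theorem 4.2 to each member of $K_0$ and add the probabilities. □

### 4.3 Mining algorithm

For general volumes, the covariance of the reports is distorted by changes in volume. We remove this effect by regression.

**Definition 4.4. (Estimators)** Let $Y$ be the matrix with rows $y_1,\dots,y_m$. Let $\hat a_0,\dots,\hat a_D$ be the rows of $(X^{\mathsf T}X)^{-1}X^{\mathsf T}Y$, and let $\hat a_k=0$ for all other $k$. Put $\hat e_j=y_j-\sum_{k=0}^D v_{j-k}\hat a_k$. For $\omega\in\{w,w+1\}$ define

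$$\hat C_\omega=\frac1S\sum_{j=\omega}^m(\hat e_{j-\omega+1}+\dots+\hat e_j)^{\otimes2}+\sum_{k=0}^{D+\omega-1}(\hat a_{k-\omega+1}+\dots+\hat a_k)^{\otimes2}.$$

Let $\hat Q(\ell)=\ell^{\mathsf T}\hat C_w(\ell-h)$. The reports are *η-accurate* iff

$$\|\hat C_w-C\|_1\le\eta\quad\text{and}\quad\|\hat C_{w+1}-C-G\|_1\le\eta .$$

**Theorem 4.5.** If the volumes are κ-varied and $m\ge c\,n^4w^8L^4/(\kappa\eta\delta)^2$, then the reports are η-accurate with probability at least $1-\delta$.

*Proof.* See appendix. □

For η-accurate reports and $\ell\in\{-1,0,1\}^T$ we have

$$|\hat Q(\ell)-Q(\ell)|\le2\eta. \tag{1}$$

**Definition 4.6. (Mining algorithm β)** Given a tolerance η:

1. Compute $\hat C_w$.
2. Let $K=\{\ell\in\{-1,0,1\}^T\mid\hat Q(\ell)\le2\eta\}$.
3. Return $N[K]$.

The running time is $3^n$ times a polynomial in the size of the input.

**Theorem 4.7.** Let $N$ be a pure sound WF-net with any case law, and let the volumes be κ-varied. Run β with $\eta=\varepsilon\tau/(4n^2)$ on

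$$m\ge c\,\frac{n^8w^8L^4}{(\kappa\varepsilon\tau\delta)^2}$$

reports. With probability at least $1-\delta$ both of the following hold.

1. Every firing sequence of $N[K]$ is one of $N$, and $\mathcal L(N[K])\subseteq\mathcal L(N)$.
2. Apart from a set of traces of probability at most ε, every τ-exposed trace is fitted by all members of $K$ and belongs to $\mathcal L(N[K])$.

*Proof.* By Theorem 4.5 we may assume that the reports are η-accurate. By Theorem 4.2 and (1), $K$ contains every $\ell_p$. Property 2.5(3) gives the first claim. By (1), every $\ell\in K$ has $Q(\ell)\le4\eta$. Theorem 4.3 and Property 2.5(2) give the second claim. □

The theorem places no restriction on the number of places, on non-local dependencies, or on the mixing of choice and synchronization. With a sufficiently rich law the result is exact.

**Corollary 4.8.** Let $N$ be a pure sound WF-net, and let the volumes be κ-varied.

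1. Suppose every trace is τ-exposed for some $\tau>0$, which may depend on the trace. Then $C$, $T_I$ and $T_O$ determine $N$ up to equivalence. For every sufficiently small η, β returns a net equivalent to $N$ on η-accurate reports.
2. Suppose $N$ is an SWF-net without short loops and the law is $(\tau,\pi)$-complete. From $c\,n^8w^8L^4/(\kappa\pi\tau\delta)^2$ reports one can compute $N$, up to the names of places, with probability at least $1-\delta$. The time is $2^{O(n)}$ times a polynomial in the size of the input.

*Proof.* (1) By Theorem 4.2, $K^*=\{\ell\in\{-1,0,1\}^T\mid Q(\ell)=0\}$ consists of exactly the vectors that fit all traces. By Property 2.5, $N[K^*]$ is equivalent to $N$. If $4\eta$ is below every positive value of $Q$ on $\{-1,0,1\}^T$, inequality (1) gives $K=K^*$.

(2) Apply Theorem 4.7 with $\varepsilon=\pi/2$. Let $W$ be the set of traces of $N[K]$ that are fitted by all members of $K$. Then $W\subseteq\mathcal L(N)$. Every task and every succession occurs in exposed traces of total probability at least $\pi>\varepsilon$, so $W$ is a complete log. Theorem 2.3 gives $\alpha(W)=N$.

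The set $W$ is accepted by the automaton whose states are the markings of $N[K]$ reachable through safe markings only. Such a marking is determined by its values on $i$, on $o$, and on a basis of the span of $K$ chosen from $K$. There are thus at most $2^{n+2}$ states. The information needed by α can be read from the states and arcs on accepting paths. □

### 4.4 Free-choice nets need only few candidate places

In this subsection and the next, $N$ is a pure sound free-choice WF-net. We show that, in suitable coordinates, $O(n^2)$ candidates can replace the $3^n$ candidates of β.

A *conflict set* is a maximal set of tasks with the same input places. The set $T_I$ is a conflict set. The others are called *inner*, and $r$ is their number. The inner conflict sets are the sets $p^\bullet$ for inner places $p$. Let

$$R=\{\ell\in\mathbb R^T\mid\ell\cdot\vec\sigma=0\text{ for all }\sigma\in\mathcal L(N)\}.$$

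This space contains $h$ and every $\ell_p$.

**Definition 4.9. (Default route)** Let $B\subseteq T\setminus T_I$ contain exactly one task from each inner conflict set. For $u,d\in B$ write $u\lhd d$ iff $u^\bullet\cap{}^\bullet d\ne\emptyset$. $B$ is a *default route* iff $\lhd$ is acyclic. The transitive closure of $\lhd$ is written $\prec$.

We describe a state by the tasks that remain to be done if, from now on, every choice follows the default route.

**Property 4.10.** Let $B$ be a default route. There are vectors $\varphi_d\in R$, $d\in B$, with $\varphi_d(d)=-1$ and $\varphi_d(u)=0$ for $u\in B\setminus\{d\}$. Each $\varphi_d$ fits all traces. For a firing sequence $\sigma'$, the set $\rho=\rho(\sigma')=\{d\in B\mid\varphi_d\cdot\vec\sigma'=1\}$ has the following properties.

1. If $\sigma'$ is nonempty, it can be completed to a trace by firing each member of $\rho$ once, in some order.
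2. $d\in B$ is enabled after $\sigma'$ iff $d\in\rho$ and no $u\lhd d$ is in $\rho$. Firing $d$ changes $\rho$ into $\rho\setminus\{d\}$.
3. If $u\in\rho$ and $u\lhd d$, then $d\in\rho$.
4. No inner place is an output place of two members of $\rho$.

*Proof.* For each $d\in B$ choose $p\in{}^\bullet d$. Then $\ell_p(d)=-1$, and $\ell_p(u)\neq0$ for another $u\in B$ only if $u\lhd d$. The restrictions of these $r$ vectors to $B$ form a nonsingular triangular matrix. Suitable linear combinations give the $\varphi_d$.

We claim that a sequence of members of $B$, enabled in a reachable marking, cannot contain a task $d$ twice. Suppose it does, and keep only the occurrences of tasks $u\prec d$. The resulting sequence is still enabled, because no deleted task produces tokens for a retained one. Each input place of $d$ receives all the tokens it received before. It loses none, because $d$ is its only consumer in $B$. It therefore ends with at least two tokens, contradicting safeness.

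Let $\sigma'$ be nonempty. Every marking reachable after $\sigma'$, other than $[o]$, enables an inner conflict set and hence a member of $B$. Fire members of $B$, in any order, as long as possible. By the claim this ends in $[o]$, with each task of some set $\rho'$ fired once. Since $\varphi_d\in R$, we have $\varphi_d\cdot(\vec\sigma'+\mathbf 1_{\rho'})=0$. So $\varphi_d\cdot\vec\sigma'$ is 1 for $d\in\rho'$ and 0 otherwise.

Thus $\rho'=\rho$, whatever order was chosen, which proves (1). Every task occurs in a trace, so $\varphi_d$ is an integer vector, and it fits all traces.

In this completion, every token put on an input place of $d$ must be consumed by $d$, which fires at most once. This gives (3) and (4). If $d$ is enabled, the completion can start with $d$. Then $d\in\rho$, and no $u\lhd d$ can fire afterwards. If $d\in\rho$ is not enabled, a member of $\rho$ must fill one of its input places. Together with the values of the $\varphi_u$ on $d$, this gives (2).

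For empty $\sigma'$ we have $\rho=\emptyset$ and no member of $B$ is enabled. □

The *candidates* of $B$ are the vectors

$$\varphi_d\quad(d\in B),\qquad\varphi_d-\varphi_u,\quad h-\varphi_u-\varphi_d\quad(u,d\in B,\ u\ne d).$$

Let $\Phi$ be the set of candidates that fit all traces.

**Theorem 4.11.** Let $B$ be a default route.

1. $N[\Phi]$ is safe and equivalent to $N$.
2. A candidate that fits all traces of some complete log belongs to $\Phi$.

*Proof.* We refer to the four items of Property 4.10 as (P1) to (P4).

(1) The set $\Phi$ contains every $\varphi_d$. By (P3), it contains $\varphi_d-\varphi_u$ whenever $u\lhd d$. By (P4), it contains $h-\varphi_u-\varphi_s$ whenever $u\neq s$ share an inner output place.

Every trace of $N$ is a trace of $N[\Phi]$, so every firing sequence of $N$ is one of $N[\Phi]$. For the converse, let $\sigma'$ be a firing sequence of both nets, after which $t$ is enabled in $N[\Phi]$. We show that $t$ is enabled in $N$. If $t\in T_I$, then $\sigma'$ is empty and this is clear.

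Otherwise let $d\in B$ be in the conflict set of $t$. Put $\rho=\rho(\sigma')$, $x=\vec\sigma'$ and $x^+=x+\vec t$. All members of $\Phi$ are nonnegative on $x^+$. By (P2), it suffices to show that $d\in\rho$ and that no $u\lhd d$ is in $\rho$.

Take any occurrence of $t$ in a trace of $N$. Let $\rho_1$ and $\rho_2$ be the sets of Property 4.10 just before and just after it. Then $\varphi_u(t)=\mathbf 1_{\rho_2}(u)-\mathbf 1_{\rho_1}(u)$ for all $u\in B$. By (P2), $d\in\rho_1$ and no $u\lhd d$ is in $\rho_1$. Hence

$$\varphi_u\cdot x\le\varphi_u\cdot x^+\quad\text{for all }u\lhd d. \tag{2}$$

We distinguish two cases.

(i) $d\notin\rho_2$. Then $\varphi_d(t)=-1$. From $\varphi_d\cdot x^+\ge0$ we get $d\in\rho$ and $\varphi_d\cdot x^+=0$. For $u\lhd d$, the inequality $(\varphi_d-\varphi_u)\cdot x^+\ge0$ and (2) give $u\notin\rho$.

(ii) $d\in\rho_2$. Then $\varphi_d(t)=0$. Let $p$ be any place in ${}^\bullet d={}^\bullet t$. Since $N$ is pure and safe, $p$ is empty after the chosen occurrence of $t$. By (P1), some $s\in\rho_2$ has $p$ as an output place. As $s\lhd d$, we have $\varphi_s(t)=1$. Now $(\varphi_d-\varphi_s)\cdot x^+\ge0$ gives $d\in\rho$, $s\notin\rho$ and $\varphi_s\cdot x^+=1$.

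Let $u\in B\setminus\{s\}$ also have $p$ as an output place. Since $t\notin T_I$, we have $h\cdot x^+\le1$. So $(h-\varphi_u-\varphi_s)\cdot x^+\ge0$ and (2) give $u\notin\rho$. As $p$ was arbitrary, no $u\lhd d$ is in $\rho$.

By induction the two nets have the same firing sequences. A trace of $N[\Phi]$ contains a closing task, so it is a trace of $N$. Safeness holds because all members of $\Phi$ fit all traces.

(2) We first observe that if distinct $u,d\in\rho(\sigma')$ are incomparable under $\prec$, then $u>d$ and $d>u$. Indeed, by (P2) we can fire all members of $\rho(\sigma')$ that precede $u$ or $d$, minimal ones first. Afterwards $u$ and $d$ can fire in either order.

Let $W$ be a complete log. For each candidate outside $\Phi$ we find a trace in $W$ that it does not fit.

Suppose $h-\varphi_u-\varphi_d\notin\Phi$. Then some set $\rho(\sigma')$ contains both $u$ and $d$. If $u\prec d$, take any occurrence of $u$ in $W$. Just before it, $\rho$ contains $u$, and by (P3) also $d$. The case $d\prec u$ is symmetric. If $u$ and $d$ are incomparable, $W$ contains the succession $ud$, and just before it $\rho$ contains both. In each case the candidate takes the value $-1$.

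Suppose $\varphi_d-\varphi_u\notin\Phi$. By (P3), $u\not\prec d$. If $d>u$, then $W$ contains the succession $du$. Between these two events $u\in\rho$ and $d\notin\rho$, so the candidate takes the value $-1$.

If $d\not>u$, consider the moment just before any occurrence of $u$ in $W$. If $d\in\rho$ at this moment, then $d\not\prec u$ by (P2) and (P3). The observation would give $d>u$, a contradiction. So $d\notin\rho$, and the value is again $-1$. □

### 4.5 A polynomial-time algorithm

It remains to find a default route and its vectors $\varphi_d$ without knowing the conflict sets. The idea is to ask a linear program for the cheapest way of finishing the average work in progress. Put

$$\mu=\tfrac12Ch,\qquad z^\circ=\mathbb E\,\vec\sigma+\sum_{k<D}\mathbb E[\vec\sigma-x_k],$$

and let $\Pi$ be the orthogonal projection onto $R$.

**Property 4.12.** Let the law be $(\tau,\pi)$-complete.

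1. $\Pi(z^\circ+\mu)=0$, all entries of $z^\circ$ are at least π, and $\|z^\circ\|_1\le wL$.
2. Let $z\ge0$ satisfy $\|\Pi(z+\mu)\|<\tau\pi/\sqrt n$. Then the support of $z$ meets every inner conflict set. If it has at most $r$ elements, it is a default route.

*Proof.* Let $\ell\in R$. Both $\ell$ and $h$ vanish on $\vec\sigma$, and $h\cdot x_k=1$ unless $x_k=\vec\sigma$. Therefore

$$\ell\cdot\mu=\sum_{k<D}\mathbb E[(\ell\cdot x_k)(h\cdot x_k)]=\sum_{k<D}\mathbb E[\ell\cdot x_k]=-\ell\cdot z^\circ .$$

This gives $\Pi(z^\circ+\mu)=0$. The other claims in (1) follow from completeness and $\mathbb E|\sigma|\le L$.

By the same formula, $\ell_p\cdot\mu$ is the expected number of period ends at which a case marks the inner place $p$. This place is marked just before every occurrence of a task in $p^\bullet$. By completeness, $\ell_p\cdot\mu\ge\tau\pi$. Since $\ell_p\in R$ and $\|\ell_p\|\le\sqrt n$, the hypothesis of (2) gives $\ell_p\cdot z<0$, i.e.,

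$$\sum_{t\in p^\bullet}z(t)>\sum_{u\in{}^\bullet p}z(u)\ge0 .$$

So the support meets every inner conflict set. If it has at most $r$ elements, it consists of exactly one task from each. The inequality then shows $z(d)>z(u)$ whenever $u\lhd d$. Hence $\lhd$ is acyclic. □

The law has *fixed branching probabilities* iff there are numbers $q_t\ge0$, summing to 1 on each conflict set Γ, such that for all $t\in\Gamma$ and $\sigma'\in T^*$

$$\Pr[\sigma't\text{ is a prefix of }\sigma]=q_t\sum_{u\in\Gamma}\Pr[\sigma'u\text{ is a prefix of }\sigma].$$

Thus a choice, once it is taken, does not depend on the preceding tasks. The order of concurrent choices and the division into periods remain arbitrary. This assumption is used only for the following property, which allows $R$ to be read from $G$.

**Property 4.13.** Let the law be $(\tau,\pi)$-complete with fixed branching probabilities. Then $\dim R=r$, $R$ is the kernel of $G$, and all nonzero eigenvalues of $G$ are at least π.

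*Proof.* By Property 4.12(1), the system $z\ge0$, $\Pi(z+\mu)=0$ is solvable. It has a basic solution, with at most $\dim R$ nonzero entries. Property 4.12(2) gives $\dim R\ge r$.

Let $Z$ be the space of vectors $g$ with $\sum_{t\in\Gamma}q_tg(t)=0$ for all inner conflict sets Γ. It has dimension $n-r$. Let $g\in Z$ and $\sigma=t_1t_2\cdots$, and put $g(t_k)=0$ for $k>|\sigma|$. For $k\ge2$, $g(t_k)$ has conditional mean zero given the earlier tasks. So the mixed terms in $\mathbb E(\sum_kg(t_k))^2$ vanish. They are absolutely summable because $\mathbb E|\sigma|^2<\infty$. Hence

$$g^{\mathsf T}Gg=\sum_t\mathbb E[\vec\sigma(t)]\,g(t)^2\ge\pi\|g\|^2 .$$

Since $G$ vanishes on $R$, we get $R\cap Z=\{0\}$. Thus $\dim R=r$ and $\mathbb R^T=R\oplus Z$. Any $f\perp R$ can be written as $f=\ell+g$ with $\ell\in R$ and $g\in Z$. Then $\|g\|\ge\|f\|$, and so $f^{\mathsf T}Gf=g^{\mathsf T}Gg\ge\pi\|f\|^2$. □

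**Definition 4.14. (Mining algorithm $\beta_{\rm fc}$)** Given π and a tolerance η:

1. Compute $\hat G=\hat C_{w+1}-\hat C_w$ and $\hat\mu=\frac12\hat C_wh$.
2. Let $\hat R$ be spanned by the eigenvectors of $\hat G$ with eigenvalue below $\pi/2$. Let $\hat\Pi$ be the orthogonal projection onto $\hat R$.
3. Find a basic optimal solution of the linear program: minimize $\sum_tz(t)$ subject to $z\ge0$ and $\hat\Pi(z+\hat\mu)=0$. Let $B$ be its support.
4. For each $d\in B$, find the vector $\hat\varphi_d\in\hat R$ that equals $-1$ on $d$ and $0$ on $B\setminus\{d\}$. Round its entries to the nearest integers.
5. Form the candidates from the rounded vectors. Let $K$ consist of the candidates $\ell\in\{-1,0,1\}^T$ with $\hat Q(\ell)\le2\eta$.
6. Return $N[K]$.

The algorithm reports failure if a step cannot be carried out. In step 2 it suffices to compute a rational subspace of the same dimension whose projection is within $\eta/\pi$ of the exact one. With this convention, all steps take time polynomial in the size of the input.

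**Theorem 4.15.** Let $N$ be a pure sound free-choice WF-net. Let the law be $(\tau,\pi)$-complete with fixed branching probabilities, and let the volumes be κ-varied. Run $\beta_{\rm fc}$ with $\eta=\tau\pi^2/(100n^2wL)$ on

$$m\ge c\,\frac{n^8w^{10}L^6}{(\kappa\tau\pi^2\delta)^2}$$

reports. With probability at least $1-\delta$ it returns, in polynomial time, a safe net with $O(n^2)$ places that is equivalent to $N$.

*Proof.* By Theorem 4.5 we may assume that the reports are η-accurate. Property A.1 in the appendix shows that step 3 then finds a default route and that step 4 finds its vectors $\varphi_d$ exactly.

By Theorem 4.2 and (1), $\Phi\subseteq K$. Conversely, let $\ell\in K$. Then $Q(\ell)\le4\eta<\tau\pi$. By Theorem 4.2, the τ-exposed traces that $\ell$ does not fit have probability below π. So the traces that $\ell$ fits form a complete log, and Theorem 4.11(2) gives $\ell\in\Phi$. Thus $K=\Phi$, and Theorem 4.11(1) applies. □

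### 4.6 Limitations of mining from totals

Three examples show that the assumptions on purity, volumes and independence cannot simply be dropped.

*Loops of length one.* Let $N_1$ have the tasks $s:i\to p$, $a:p\to q$, $b:q\to p$, $e:p\to o$ and $t:p\to p$. Let $N_2$ be obtained by adding a place from $s$ to $e$ and moving the loop $t$ to this place. Both nets are sound and $\mathcal L(N_1)\subseteq\mathcal L(N_2)$. Only $N_2$ allows $t$ between $a$ and $b$.

Take $D=1$, and let $\mathcal P_1$ and $\mathcal P_2$ be laws that give positive probability to all dated traces of the respective nets. In a dated trace of $N_2$, move the occurrences of $t$ in $\sigma_0$ to just after $s$, and those in $\sigma_1$ to just before $e$. This preserves $\vec\sigma_0$ and $\vec\sigma_1$, and turns $\mathcal P_2$ into a law $\mathcal P_2'$ for $N_1$. The laws $\frac12(\mathcal P_1+\mathcal P_2')$ for $N_1$ and $\frac12(\mathcal P_1+\mathcal P_2)$ for $N_2$ both expose every trace. Their reports have the same distribution for all volumes.

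*Constant volumes.* Consider the sequential nets with the traces $sabe$ and $sbae$, and let each case execute one task per period. Both laws are $(1,1)$-complete. If all volumes are equal, the two nets produce the same reports.

*Dependent cases.* Let $a$ and $b$ be parallel between $s$ and $e$, with $D=1$. Two cases cut after $sa$ and $sb$ give the same totals as two cases cut after $s$ and $sab$. If cases are coupled so that the first two cuts always occur in pairs, all reports can also be produced by the sequential net. Our results therefore do not cover arbitrary interaction between cases, such as competition for resources.

There are further limits to what we have proved. When the net of Theorem 4.7 is not equivalent to $N$, it may have deadlocks or dead tasks. The net of Theorem 4.15 need not itself be free-choice. The exponents in the bounds on $m$ are large and have not been optimized.

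## 5 Related Work

The rediscovery problem and the notion of a complete log are due to [1]. Later work characterized the nets that α reconstructs [2], treated certain non-free-choice constructs [19], and gave guarantees for block-structured models [14]. Weidlich and van der Werf [18] relate succession relations to the behavior of sound free-choice nets, and Theorem 4.11(2) is in the same spirit. All of this work relies on traces of individual cases.

Several authors drop the case identifier but keep the individual events. Ferreira and Gillblad [11] fit a Markov model to an ordered stream by expectation–maximization. The correlation miner [15] uses counts and timestamps. Bayomie et al. [4] assign events to cases using a given model.

The closest work in terms of input is that of Jansen-Vullers, van der Aalst and Rosemann [13]. They also mine task frequencies, but use them to configure a reference model supplied in advance. We know of no earlier guarantee for discovering an unknown net with concurrency and loops from periodic totals.

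Recovering individual behavior from the second moments of aggregates is an established idea in statistics. Vardi [16] estimates traffic intensities from link counts in a known network. Bernstein and Sheldon [6] estimate a Markov chain from the number of individuals in each state, and review the older literature on that problem. In our setting the states are unknown, may be exponentially many, and are not counted in the reports.

Several of our tools have known origins. Fitting vectors are regions [10], whose use in process mining is described in [5]. The inequality $z(z-1)\ge0$ for integers also underlies the hypermetric inequalities [9]. The dimension argument of Theorem 4.3 is related to closure algorithms in learning theory [12]. Default routes are a form of the allocations of free-choice theory, and $\dim R=r$ is a version of the Rank Theorem [8]. The correspondence between basic solutions and selections of one alternative per choice is classical for Leontief systems [17].

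## 6 Conclusion

For independent and identically distributed cases of bounded duration, with varied volumes and known opening and closing tasks, rediscovery requires neither case identifiers nor an order of events. If all traces are exposed, one $n\times n$ matrix determines the behavior of any pure sound WF-net. This matrix can be estimated from a number of reports that does not grow with the workload. For pure sound free-choice nets with a complete law and fixed branching probabilities, an equivalent net can be found in polynomial time.

Three questions remain open. The first is the optimal number of reports. The second is which forms of interaction between cases can be tolerated. The third is how far polynomial time extends beyond free-choice nets, given that the synthesis of elementary nets from explicit transition systems is already NP-complete [3].

## A Proofs involving error estimates

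**Proof of Property 3.4.** Write $X=\bar X+\Xi$ with $\bar X=\mathbb EX$. Let $\bar H$ be the orthogonal projection onto the column space of $\bar X$. For every $z\in\mathbb R^w$,

$$\|Xz\|^2\ge\|(I-\bar H)\Xi z\|^2=\|\Xi z\|^2-\|\bar H\Xi z\|^2 .$$

The matrix $\mathbb E\,\Xi^{\mathsf T}\Xi$ is diagonal with diagonal entries at least $m\lambda$. Each entry of $\Xi^{\mathsf T}\Xi$ is a sum of $m$ uncorrelated terms of variance at most $3\Lambda^2\lambda^2$. Each column of $\Xi$ has independent entries of variance at most $\Lambda\lambda$, and $\bar H$ has rank at most $w$. Bounding operator norms by Frobenius norms gives

$$\mathbb E\|\Xi^{\mathsf T}\Xi-\mathbb E\,\Xi^{\mathsf T}\Xi\|^2\le3w^2m\Lambda^2\lambda^2,\qquad\mathbb E\|\bar H\Xi\|^2\le w^2\Lambda\lambda .$$

By Markov's inequality, with probability at least $1-\delta/2$ both $\|\Xi^{\mathsf T}\Xi-\mathbb E\,\Xi^{\mathsf T}\Xi\|$ and $\|\bar H\Xi\|^2$ are at most $m\lambda/4$. All eigenvalues of $X^{\mathsf T}X$ are then at least $m\lambda/2$.

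By Chebyshev's inequality, $S\ge m\lambda/2$ with probability at least $1-\delta/4$. Since $\mathbb E\exp(v_j)\le\exp(2\Lambda\lambda)$, we have $V\le2\Lambda\lambda+\log(4(m+D)/\delta)$ with probability at least $1-\delta/4$. The three bounds give the stated value of κ. □

**Proof of Theorem 4.5.** Fix $\omega\in\{w,w+1\}$. Put $\vec\sigma_k=0$ for $k\notin\{0,\dots,D\}$ and $a_k=\mathbb E\,\vec\sigma_k$. For $0\le k<D+\omega$ let $g_k=\vec\sigma_{k-\omega+1}+\dots+\vec\sigma_k$. There are at most $2w$ of these vectors. They are the vectors $x_k$ and $\vec\sigma-x_k$ for $k<D$, together with $\omega-D$ copies of $\vec\sigma$. So the matrix to be estimated is

$$C+(\omega-w)G=\sum_k\operatorname{Cov}(g_k)+\sum_k(\mathbb Eg_k)^{\otimes2}. \tag{3}$$

Let $e_j=y_j-\sum_{k=0}^Dv_{j-k}a_k$, and let $f_j=e_{j-\omega+1}+\dots+e_j$ for $\omega\le j\le m$. Then $f_j$ is the sum of $g_k-\mathbb Eg_k$ over all $k$ and all cases opened in period $j-k$. Fix tasks $t$ and $u$. We bound the expected error in entry $(t,u)$ in three steps.

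*(i) True residuals.* Let $A=S^{-1}\sum_jf_j(t)f_j(u)$ and $S_k=\sum_{j=\omega}^mv_{j-k}$. Then

$$\mathbb EA=\sum_k\frac{S_k}{S}\operatorname{Cov}(g_k)(t,u).$$

Since $|S_k-S|\le3wV$ and $S\ge\kappa mV$, this differs from the entry of the first sum in (3) by at most $6w^2L^2/(\kappa m)$.

The variable $f_j(t)$ is a sum of at most $2wV$ independent centered terms with fourth moments at most $16L^4$. Hence $\mathbb Ef_j(t)^4=O(w^2V^2L^4)$. The vectors $f_j$ and $f_{j'}$ are independent for $|j-j'|\ge2w$. So $A$ has standard deviation $O(w^{3/2}L^2/(\kappa\sqrt m))$.

*(ii) Estimated residuals.* Let $e(t)=(e_j(t))_{j=1}^m$. Take $z\in\mathbb R^m$, extended by zeros. Independence of the cases and the Cauchy–Schwarz inequality give

$$\operatorname{Var}(z\cdot e(t))\le\sum_jv_j\Big(\sum_{k=0}^Dz_{j+k}^2\Big)\,\mathbb E\sum_k\vec\sigma_k(t)^2\le wVL^2\|z\|^2. \tag{4}$$

Let $H$ be the orthogonal projection onto the column space of $X$, which has dimension $w$. Then $\hat e(t)=(I-H)e(t)$. By (4), $\mathbb E\|e(t)\|^2\le mwVL^2$ and $\mathbb E\|He(t)\|^2\le w^2VL^2$.

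Summing over windows is a linear map of norm at most $\omega\le2w$. So replacing $e$ by $\hat e$ changes $A$ by at most

$$\frac{4w^2}{S}\big(\|He(t)\|\,\|e(u)\|+\|e(t)\|\,\|He(u)\|\big).$$

The expectation of this bound is $O(w^{7/2}L^2/(\kappa\sqrt m))$.

*(iii) Means.* The vector $(\hat a_k(t)-a_k(t))_{k=0}^D$ equals $(X^{\mathsf T}X)^{-1}X^{\mathsf T}e(t)$. By (4), its expected squared norm is at most

$$wVL^2\operatorname{tr}\big((X^{\mathsf T}X)^{-1}\big)\le\frac{w^2L^2}{\kappa m}.$$

So the estimate of each $\mathbb Eg_k(t)$ has mean square error at most $w^3L^2/(\kappa m)$. Also $|\mathbb Eg_k(t)|\le L$. The entry of the second sum in (3) is therefore estimated with expected error

$$O\Big(\frac{w^{5/2}L^2}{\sqrt{\kappa m}}+\frac{w^4L^2}{\kappa m}\Big).$$

All these errors are $O(w^4L^2/(\kappa\sqrt m))$. Summing over the $n^2$ entries and both values of ω, and applying Markov's inequality, proves the theorem. □

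**Property A.1.** Under the assumptions of Theorem 4.15, let the reports be η-accurate. Then step 3 of $\beta_{\rm fc}$ finds a default route $B$, and step 4 returns its vectors $\varphi_d$.

*Proof.* We have $\|\hat G-G\|\le2\eta\le\pi/4$. By Property 4.13 and Weyl's inequality, $\dim\hat R=r$. The $r$ smallest eigenvalues of $\hat G$ are separated by more than $\pi/2$ from the nonzero eigenvalues of $G$. The sin Θ theorem [7] bounds the distance between the corresponding projections by $\|\hat G-G\|$ divided by this separation. Including the rational approximation,

$$\|\hat\Pi-\Pi\|\le\frac{5\eta}{\pi}\le\frac1{40n^2}.$$

Definition 4.1 gives $\|\mu\|_1\le DL/2$, and accuracy gives $\|\hat\mu-\mu\|\le\eta/2$. So every $z$ with $\|z\|_1\le2wL$ satisfies

$$\|\hat\Pi(z+\hat\mu)-\Pi(z+\mu)\|\le\frac{13wL\eta}{\pi}<\frac{\tau\pi}{n^2}. \tag{5}$$

Consider $z'=z^\circ-\hat\Pi(z^\circ+\hat\mu)$, which satisfies $\hat\Pi(z'+\hat\mu)=0$. By Property 4.12(1) and (5), $\|z'-z^\circ\|<\pi/n^2$. Hence $z'\ge0$ and $\|z'\|_1\le2wL$. The linear program is therefore feasible, and its basic optimal solution $z$ has $\|z\|_1\le2wL$ and at most $r$ nonzero entries. By (5) and Property 4.12(2), its support $B$ is a default route.

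Since $\dim R=r$, the vectors $\varphi_d$ form a basis of $R$. The linear map $J\ell=-\sum_{d\in B}\ell(d)\varphi_d$ is the identity on $R$. Its entries lie in $\{-1,0,1\}$, so $\|J\|\le n$. For $\ell\in\hat R$ we obtain

$$\|\ell-J\ell\|=\|(I-J)(\hat\Pi-\Pi)\ell\|\le\frac{\|\ell\|}{20n}.$$

In particular, a vector of $\hat R$ that vanishes on $B$ is zero. As $\dim\hat R=|B|$, each $\hat\varphi_d$ exists and is unique. Moreover, $J\hat\varphi_d=\varphi_d$. So $\Delta=\|\hat\varphi_d-\varphi_d\|$ satisfies $\Delta\le(\sqrt n+\Delta)/(20n)$. Hence $\Delta<1/2$, and rounding gives $\varphi_d$. □
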